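# A randomized predictor-corrector algorithm for symmetric cone horizontal linear complementarity problems with subexponential dependence on the number of cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $P_*(\kappa)$ horizontal linear complementarity problems on a Cartesian product of $m$ symmetric cones of total rank $r$. The algorithm of Darvay and Rigó reduces the central path parameter by a constant factor in $O((1+\kappa)\sqrt r)$ iterations. Given $\kappa$ and a strictly feasible point near the central path, we achieve the same reduction, in real arithmetic, with an expected number of
$$\exp\big(O(\sqrt m\,\log^2\nu)\big),\qquad \nu=2+r+\log(1+\kappa),$$
linear systems. The cones are arbitrary, and their ranks enter the exponent only logarithmically. The bound is an improvement when $\kappa$ is large. For example, if $r$ is polynomial in $m$ and $\kappa=2^{\Theta(m)}$, it replaces $2^{\Theta(m)}$ by $2^{O(\sqrt m\log^2m)}$.

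**Keywords** Horizontal linear complementarity problem · Cartesian product of symmetric cones · Handicap · Predictor-corrector algorithm · Subexponential algorithm

## 1 Introduction

Kojima et al. [10] showed that interior-point algorithms (IPAs) solve linear complementarity problems (LCPs) with $P_*(\kappa)$ matrices in time polynomial in the input size and in the handicap $\kappa$. Asadi et al. [1] introduced the horizontal version on a Cartesian product of symmetric cones (SCHLCP). For this problem Darvay and Rigó [3] gave a predictor-corrector IPA with
$$O\Big((1+\kappa)\sqrt r\,\log\frac{r\mu^0}{\epsilon}\Big)$$
iterations. However, the handicap can be exponential in the number of factors, as de Klerk and E.-Nagy [4] showed for LCPs.

Two recent papers reduce the influence of the handicap for LCPs, where all factors are half-lines. Ma, Végh and Vladu [11] replaced $(1+\kappa)\sqrt r$ by $\min\{(1+\kappa)\sqrt r,\ r^{9/8}\sqrt{1+\kappa}\}$. E.-Nagy and Végh [5] obtained a running time polynomial in the input size and in the best handicap achievable by diagonal rescaling. This optimized handicap can still be exponential in the input size. For fixed points of $\ell_\infty$-contractions, subexponential and quasi-polynomial algorithms were given in [7, 16]. Those methods rely on contraction in a fixed norm, which is not assumed here.

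In this paper we replace the factor $(1+\kappa)\sqrt r$ in Theorem 1 of [3] by $\exp(O(\sqrt m\log^2\nu))$. We keep the assumptions of [3], but our algorithm is randomized and the bound holds in expectation. For each fixed $\theta>0$ the new factor is at most
$$(1+\kappa)^\theta\exp\big(O_\theta(\sqrt m\log^2(r+2))\big).$$
Hence, once $\log\kappa$ exceeds a suitable multiple of $\sqrt m\log^2(r+2)$, it is smaller than any prescribed positive power of $\kappa$, and in particular smaller than $\sqrt\kappa$. For small $\kappa$ the earlier bounds are better.

The main point is that the square root in the exponent is taken of the number of factors. A factor may be a Lorentz cone of any dimension, or a semidefinite cone whose order is much larger than $m$. There is then no short list of faces on which to branch. Our predictor step instead moves a few random factors back along their own central paths. We show that, with sufficient probability, many other factors stay in small regions while this is undone. The corrector steps exploit this by solving simpler problems on those factors.

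Several ingredients have earlier origins. The random recursion is modelled on the subexponential simplex algorithms of Kalai [9] and of Matoušek, Sharir and Welzl [12]. Lemma 3 is a metric analogue of the absence of mutual influence between two coordinates of a unique sink orientation [8, 17]. Lemma 10 uses a block version, with weaker constants, of a theorem of Rump [15], whose use for analysing Newton steps is due to [11]. We also use Minty's parametrization [13] and the smoothing function of Chen and Harker [2].

Section 2 states the problem, and Section 3 describes the subproblems and the search directions. The algorithm is given in Section 4 and analysed in Section 5. Section 6 contains concluding remarks.

## 2 The Cartesian $P_*(\kappa)$-SCHLCP

The facts that we need about Euclidean Jordan algebras are listed in the Appendix. Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$, where $\mathcal V_i$ is a Euclidean Jordan algebra of rank $r_i\ge1$, and put $r=\sum r_i$. We use the trace inner product and its norm. The identity is $e$, and $\succeq$ is the order given by the cone of squares. For linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, the problem is
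$$Qx+Rs=q,\qquad \langle x,s\rangle=0,\qquad x,s\succeq0. \tag{SCHLCP}$$
With $t^+=\max\{t,0\}$, the $P_*(\kappa)$ property says that
$$Qx+Rs=0\quad\Longrightarrow\quad \langle x,s\rangle+4\kappa\sum_{i=1}^m\langle x^{(i)},s^{(i)}\rangle^+\ge0. \tag{1}$$

We work in the neighbourhood
$$\mathcal N(\mu)=\big\{(x,s):\ Qx+Rs=q,\ x\succ0,\ \tfrac{\mu}{4}x^{-1}\preceq s\preceq4\mu x^{-1}\big\},$$
on which $\langle x,s\rangle\le4r\mu$. Nesterov-Todd (NT) scaling [14], followed by division by $\sqrt\mu$, maps $x$ and $s$ to one element $v$. It preserves (1), and the two order inequalities become $\frac12e\preceq v\preceq2e$.

We assume that $\kappa$ and a point $(x^0,s^0)\in\mathcal N(\mu^0)$ are given. The starting points of [3] qualify, since they satisfy $\|e-v\|\le1/3$ by inequality (27) of that paper. We compute with real numbers, and allow spectral decompositions, scalar exponentials and logarithms, and random choices.

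Throughout,
$$\nu=2+r+\log(1+\kappa),\qquad \ell=\log\nu>1 .$$
A quantity is *polynomial* if it is at most $\nu^{O(1)}$, and *moderate* if it is at most $\exp(\nu^{O(1)})$. All implied constants are absolute unless a subscript says otherwise. The algorithm has parameters $\delta\le1/4$, $p\ge1$ and $\omega=\delta/(1000p)$. They are fixed in Lemma 13 so that $1/\delta$ and $p$ are polynomial.

## 3 Subproblems and search directions

Let $E$ be a Euclidean space. A pair $a=(x,s)\in E^2$ has *input* $z=(x-s)/2$ and *output* $y=(x+s)/2$. We put
$$\|a\|^2=\|y\|^2+\|z\|^2,\qquad g(a)=\langle x,s\rangle=\|y\|^2-\|z\|^2 .$$
A *relation* is a set $\Gamma=\{a: y=N(z)\}$, where $N:E\to E$ is nonexpansive. Thus $g(a-b)\le0$ for $a,b\in\Gamma$.

If $F:E\to E$ is continuous and monotone, then $\mathrm{Id}+F$ is bijective [13], so $\{s=-F(x)\}$ is also a relation. Each of our relations is given in one of these two forms. Its *defect* at $a$ is $\|y-N(z)\|$ or $\|s+F(x)\|$, respectively. The defect is at least the distance from $a$ to $\Gamma$.

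The centering condition in a Jordan algebra is the relation
$$\Sigma_\sigma=\{(\sigma w,\sigma w^{-1}):w\succ0\}=\{y=N_\sigma(z)\},\qquad N_\sigma(z)=\sqrt{z^2+\sigma^2e}.$$
Indeed, differentiating $y^2=z^2+\sigma^2e$ gives $N_\sigma'(z)=L(y)^{-1}L(z)$. A second differentiation gives
$$y\circ N_\sigma''[u,u']=u\circ u'-N_\sigma'u\circ N_\sigma'u'.$$
By Proposition 1 of the Appendix,
$$\|N_\sigma'(z)\|\le\frac{\|z\|}{\sqrt{\|z\|^2+\sigma^2}},\qquad \|N_\sigma''(z)\|\le\frac2\sigma. \tag{2}$$

A *network* consists of relations $\Gamma_i\subset E_i^2$, $1\le i\le n$, and an affine space $\mathcal A\subset\prod E_i^2$ of dimension $\sum\dim E_i$. We require that its direction space $\mathcal L$ satisfy
$$\max_i g(d_i)\ge\eta\|d\|^2\qquad(d\in\mathcal L) \tag{3}$$
for some $\eta\in(0,1]$, called a *margin*. A *solution* is a point of $\mathcal A\cap\prod\Gamma_i$. We write $\operatorname{def}(a)$ for the Euclidean norm of the vector of defects.

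The first lemma gives solvability and an error bound.

**Lemma 1** *If $d\in\mathcal L$ and $g(d_i')\le0$ for all $i$, then $\|d\|\le\frac3\eta\|d-d'\|$. Every network has a unique solution $a^*$, and $\|a-a^*\|\le\frac3\eta\operatorname{def}(a)$ for $a\in\mathcal A$.*

*Proof* Put $t=\|d-d'\|$. We may assume $t\le\|d\|$. Then (3) gives $\eta\|d\|^2\le t(2\|d\|+t)\le3t\|d\|$, which is the first claim.

Let $\Psi(a)=(y_i-N_i(z_i))_i$ for $a\in\mathcal A$. Apply the first claim to $d=a-b$, with $d'$ obtained by subtracting $\Psi(a)-\Psi(b)$ from the outputs of $d$. This gives
$$\|a-b\|\le\tfrac3\eta\|\Psi(a)-\Psi(b)\|.$$
So $\Psi$ is injective with closed range. The range is open by invariance of domain, hence $\Psi$ has exactly one zero $a^*$. For the error bound take $d=a-a^*$ and $d'=b-a^*$, where $b$ is a point of $\prod\Gamma_i$ nearest to $a$. ∎

We modify networks by three operations. Each has an affine *back map* from the new affine space to the old one.

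1. *Replacement* exchanges one relation for another and keeps $\mathcal A$. The back map is the identity.
2. *Scaling* maps one component by $(x,s)\mapsto(Gx,G^{-1}s)$, with $G$ symmetric positive definite. It preserves $g$ and divides the margin by at most $\max\{\|G\|,\|G^{-1}\|\}^2$. The back map is its inverse.
3. *Insertion of a limiter* confines one input to a ball, as follows.

Let $[t]_I$ be the point of the interval $I$ nearest to $t\in[-\infty,\infty)$. The *radial relation* $\mathcal R(\varrho,I)$ is
$$s=-\exp\big(\big[\,p\log(\|x\|/\varrho)\,\big]_I\big)\,x. \tag{4}$$
It is a relation because the right-hand side is the negative gradient of a convex function.

To insert a limiter with centre $c$ and radius $\varrho$ before $\Gamma_i$, add a component $a'\in E_i^2$ with the relation $\mathcal R(\varrho,[-p,0])$. The new affine space is parametrized by $(a,u)\in\mathcal A\times E_i$ through
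$$z'=z_i-c,\qquad y'=u,\qquad z_i^{\rm new}=c+\gamma u,\qquad \gamma=\frac{1+\exp(-p)}{1-\exp(-p)}.$$
All other inputs and outputs are unchanged. The back map returns $a$.

**Lemma 2** *If $\gamma^2-1\le\eta/2$, the new network has margin $\eta/20$. Its solution satisfies $\|z_i^{\rm new}-c\|\le\varrho$. If the old solution satisfies $\|z_i-c\|\le\varrho/6$, then the new solution is the old one with a component $a'$ appended.*

*Proof* Consider a direction $(d,u)$, and let $M$ be the largest value of $g$ on its new components. Then $\|u\|^2\le M+\|d\|^2$ and
$$g(d_i)\le2M+(\gamma^2-1)\|u\|^2\le2M+\tfrac\eta2(M+\|d\|^2).$$
Also $g(d_j)\le M$ for $j\ne i$. By (3), $M\ge0$ and $\|d\|^2\le5M/\eta$. The new squared norm is therefore $\|d\|^2+(1+\gamma^2)\|u\|^2\le20M/\eta$.

On the limiter we have $z'=(1+t)x'/2$ and $y'=(1-t)x'/2$, where $t\in[\exp(-p),1]$ is the factor in (4). If $\|x'\|\ge\varrho$, then $y'=0$. Otherwise $\|\gamma y'\|\le\varrho$. Finally, if $\|z'\|\le\varrho/6$, then $\|x'\|\le\varrho/3$, so $t=\exp(-p)$ and $\gamma y'=z'$. ∎

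The *ball* of $\Gamma_i$ is the ball $B(c,\varrho)$ of the limiter inserted last before it.

### 3.1 Determining search directions for flat networks

A relation is *flat* if, for some $\delta$-Lipschitz map $f$, it has one of the forms
$$y-Az=f((1-\zeta)z),\quad \|A\|\le\zeta<1,\qquad\text{or}\qquad s+Ax=f(x),\quad A=A^T\succeq\mathrm{Id}.$$
We write both as $Ua=f(Va)$, with $U$ and $V$ linear. In the first form $\|y\|\le\|Ua\|+\zeta\|z\|$. In the second, $g(a)\le\|x\|\|Ua\|-\|x\|^2$. So in both cases
$$g(d)>0\quad\Longrightarrow\quad\|Vd\|<\|Ud\|. \tag{5}$$

If all relations are flat, we update $a\in\mathcal A$ to $a+\Delta a$, where
$$\Delta a\in\mathcal L,\qquad U_i\,\Delta a_i=f_i(V_ia_i)-U_ia_i\quad(1\le i\le n). \tag{6}$$
This system is nonsingular by (3) and (5). These are the linear systems that we count.

### 3.2 Deformation and localization

A *type* is a class of relations, each with an integer *height* in $[0,H]$. A relation of positive height is *active*. The type is *reducible* if every active relation $\Gamma$, of height $h$, has the following three properties.

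**(R1)** There is a *deformation* $\Gamma^t$, $0\le t\le1$, within the type, with $\Gamma^1=\Gamma$. All heights in it are at most $h$, and $\Gamma^0$ has height at most $h-1$.

**(R2)** There is a pseudometric $D$ on $E^2$ such that $a\in\Gamma^t$, $b\in\Gamma$ and $g(a-b)>0$ imply $D(a,b)\le1$. If $\Gamma$ has a ball, this is required only for inputs in that ball.

**(R3)** For every pair $c$ there is a *localization at $c$*. This is a sequence of operations on the component that inserts at most one limiter and leaves a relation of the same type with height at most $h-1$. If the component $b$ of the old solution satisfies $D(b,c)\le8$, the back map sends the new solution to the old one.

A localization does not affect the other existing components, so (R3) can be applied to several relations in turn.

To control errors we also use a number $\Lambda\ge2$ with the following property.

**(R4)** In all networks that arise, $3/\eta\le\Lambda$. The function $\operatorname{def}$, the pseudometrics and the composite back maps are $\Lambda$-Lipschitz. Under the deformation of one relation, the solution is a $\Lambda$-Lipschitz function of $t$.

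## 4 New predictor-corrector algorithm

We make a network flat in five stages. Each stage has its own reducible type, defined in Subsection 5.2.

1. Centering relations are reduced to centering relations on balls of polynomial relative radius.
2. These are reduced to flat relations.
3. The limiters inserted so far are reduced to radial relations with short intervals.
4. These are reduced to relations that are flat except in one direction.
5. These are reduced to flat relations.

Limiters are not altered in Stages 1 and 2, so the inputs of solutions lie in their balls there. Balls play no role afterwards. After Stage 5 we iterate (6). Every stage uses Algorithm 4.1, which returns a point of $\mathcal A$ within distance $\xi$ of the solution.

Put $\xi'=\xi/(2\Lambda^4)$. For distinct active indices $i_1,\dots,i_k$, let $\mathcal S_j(t)$ be the network in which relations $i_1,\dots,i_{j-1}$ are deformed to parameter $0$ and relation $i_j$ to parameter $t$. Thus $\mathcal S_j(1)=\mathcal S_{j-1}(0)$, and $\mathcal S_1(1)$ is the given network.

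Given $j$, a point $c$ and an index set $J$, the procedure $\mathrm{Test}(t)$ localizes $\mathcal S_j(t)$ at $c_l$ for every $l\in J$. It solves the result recursively and applies the back map. It *accepts* the point obtained if its defect in $\mathcal S_j(t)$ is at most $\Lambda^2\xi'$, and *rejects* otherwise.

---

**Algorithm 4.1: One stage**

*Let a network and an accuracy $\xi\le1$ be given. Let $W$ be the set of active indices and $\bar n=|W|$. Recursive calls use accuracy $\xi'$.*

**If** $\bar n=0$, pass the network to the next stage and return its answer.

**If** $0<\bar n<64\ell$, choose any $i\in W$.

- *(predictor step)* Solve the network with $\Gamma_i^0$ in place of $\Gamma_i$, obtaining $c$.
- *(corrector step)* Localize $\Gamma_i$ at $c_i$ in the given network. Solve the result, apply the back map and return.

**If** $\bar n\ge64\ell$, put $k=\lfloor\sqrt{\bar n\ell}\rfloor$.

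- *(predictor step)* Draw a uniformly random sequence of distinct $i_1,\dots,i_k\in W$. Solve $\mathcal S_k(0)$, obtaining $c$.
- *(corrector steps)* For $j=k,k-1,\dots,1$:
  1. Put $J=W\setminus\{i_1,\dots,i_j\}$.
  2. If $\mathrm{Test}(1)$ accepts, let $c$ be the accepted point and go to the next $j$.
  3. Put $t_-=0$, $t_+=1$, $\tilde a=c$. While $t_+-t_->1/(2\Lambda^2)$, run Test at the midpoint. On acceptance the midpoint becomes $t_-$ and the accepted point becomes $\tilde a$. On rejection the midpoint becomes $t_+$.
  4. Delete from $J$ every $l$ with $D_l(\tilde a_l,c_l)>7$. If $|J|<k$, restart from the predictor step. Otherwise go to 2.
- Return $c$.

---

The main iteration uses
$$\rho=5(1+4\kappa)r,\qquad \beta=\frac1{64\rho^2}.$$
After NT scaling the iterate is $(v,v)$, with input $0$ and output $v$. Let $\mathcal L_0$ be the scaled solution space of $Qx+Rs=0$. In input-output coordinates, define
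$$\mathcal A=\{(z,y):\ (z,(1-\beta)(y-v))\in\mathcal L_0\},\qquad \Gamma_i=\Sigma_{1/2}\quad(1\le i\le m). \tag{7}$$

---

**Algorithm 4.2: Main iteration**

*Let $\epsilon>0$ and $(x,s)=(x^0,s^0)\in\mathcal N(\mu)$ with $\mu=\mu^0$ be given.*

**While** $4r\mu>\epsilon$:

1. Apply NT scaling and form the network (7).
2. Insert a limiter with centre $0$ and radius $6\rho$ before each $\Gamma_i$.
3. Run the five stages with accuracy $1/(64\rho)$ and apply the back map, obtaining $(z,y)$.
4. Put $\hat y=y-\beta(y-v)$, $x=\hat y+z$ and $s=\hat y-z$. Undo the NT scaling and put $\mu:=\mu/4$.

---

## 5 Analysis of the predictor-corrector algorithm

### 5.1 The corrector step

Fix a network with solution $a^*$ and a set $W'$ of active indices. For $i\in W'$, let $a^i(t)$ be the solution obtained when only $\Gamma_i$ is deformed to $\Gamma_i^t$. We say that $i$ *disturbs* $l\in W'\setminus\{i\}$ if $D_l(a^i_l(t),a_l^*)>2$ for some $t$. We call $i$ *bad* if it leaves fewer than $k$ other members of $W'$ undisturbed.

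The next lemma shows that bad indices are rare.

**Lemma 3** *We have $D_i(a^i_i(t),a_i^*)\le1$. No two indices disturb each other. Fewer than $2k$ indices are bad.*

*Proof* By (3), the difference of two distinct points of $\mathcal A$ has $g>0$ in some component. This cannot be a component in which both points lie on the same relation. For $a^i(t)$ and $a^*$ it must therefore be component $i$, and (R2) gives the first claim.

Suppose that $a=a^i(t)$ and $b=a^l(t')$ satisfy $D_l(a_l,a_l^*)>2$ and $D_i(b_i,a_i^*)>2$. The first claim shows that $a\ne b$. So $a-b$ has $g>0$ in component $i$ or $l$, say in $i$. By (R2),
$$D_i(b_i,a_i^*)\le D_i(b_i,a_i)+D_i(a_i,a_i^*)\le2,$$
a contradiction.

Thus in every pair of indices one leaves the other undisturbed. If there are $n'$ bad indices, then $\binom{n'}2\le n'(k-1)$, so $n'<2k$. ∎

Call a point of $\mathcal A$ *good* for a network if it is within $\Lambda^3\xi'$ of the solution. Its error in each pseudometric is then at most $1/2$.

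**Lemma 4** *Assume that the recursive calls are correct and that $c$ is good for $\mathcal S_j(0)$. Corrector step $j$ makes $O(\bar n\log\Lambda)$ calls, and either restarts or produces a point good for $\mathcal S_j(1)$. It can restart only if $i_j$ is bad for $\mathcal S_j(1)$ and $W'=W\setminus\{i_1,\dots,i_{j-1}\}$.*

*Proof* Let $a(t)$ solve $\mathcal S_j(t)$. By Lemma 1, every accepted point is good.

If $D_l(a_l(t),c_l)\le8$ for all $l\in J$, then by (R3) and (R4) the point computed by $\mathrm{Test}(t)$ is within $\Lambda\xi'$ of $a(t)$. It is therefore accepted.

At the end of the bisection, $\tilde a$ is good for $\mathcal S_j(t_-)$ and $\mathrm{Test}(t_+)$ has rejected. Hence $D_l(a_l(t_+),c_l)>8$ for some $l\in J$. By (R4), $D_l(a_l(t_+),a_l(t_-))\le1/2$. It follows that $D_l(\tilde a_l,c_l)>7$. So each bisection deletes an index, which gives the count.

If $i_j$ does not disturb $l$, the triangle inequality along $\tilde a,\ a(t_-),\ a(1),\ a(0),\ c$ gives
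$$D_l(\tilde a_l,c_l)\le\tfrac12+2+2+\tfrac12=5.$$
Such an $l$ is never deleted. ∎

### 5.2 Technical lemmas

We now define the five types. In the first two, $\Pi$ denotes the projection onto the ball of the relation.

**Stage 1.** The type consists of the relations $\Sigma_\sigma$ with a ball $B(0,\varrho)$. Put $\chi=\log(\varrho/\sigma)$ and $\chi_0=68\log(3r)$. The height is the least $h\ge0$ with $(63/64)^h\chi\le\chi_0$.

**Lemma 5** *This type is reducible.*

*Proof* Let $\chi>\chi_0$. Put $\Gamma^t=\Sigma_{\sigma_t}$, where $\sigma_t=\sigma\exp((1-t)\chi/64)$. This gives (R1).

Let $a=(\sigma_tw',\sigma_tw'^{-1})$ and $b=(\sigma w,\sigma w^{-1})$, and let $\lambda_j$ be the eigenvalues of $P(w)^{-1/2}w'$. Then
$$g(a-b)=\sum_j\Big(\sigma^2+\sigma_t^2-\sigma\sigma_t(\lambda_j+\lambda_j^{-1})\Big). \tag{8}$$
If $g(a-b)\ge0$, every $\lambda_j+\lambda_j^{-1}$ is at most $2r\sigma_t/\sigma$. In terms of the Thompson metric $d_T$,
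$$d_T(w,w')\le\Delta:=\log(2r)+\chi/64 .$$

Put $w(z)=(z+N_\sigma(z))/\sigma$ and
$$D(a,b)=d_T\big(w(\Pi z_a),w(\Pi z_b)\big)/(2\Delta).$$
For $a\in\Gamma^t$, the point $\bar a\in\Sigma_\sigma$ with the same input satisfies $g(a-\bar a)\ge0$. Applying the preceding estimate to $(a,\bar a)$ and to $(a,b)$ proves (R2).

To localize at $c$, scale by $G=P(w(\Pi z_c))^{-1/2}$. This maps $\Sigma_\sigma$ onto itself. A solution component $b$ with $D(b,c)\le8$ becomes $(\sigma w,\sigma w^{-1})$ with $d_T(w,e)\le16\Delta$. Its new input has norm at most $\frac12\sigma\sqrt r\exp(16\Delta)$.

Now insert a limiter with centre $0$ and radius $3\sigma\sqrt r\exp(16\Delta)$. By Lemma 2 the solution is retained. The new value of $\chi$ is at most $17\log(3r)+\chi/4\le\chi/2$. This proves (R3). ∎

For later use, take $t=1$ in (8). Since $\lambda+\lambda^{-1}-2\ge\log^2\lambda$, we get
$$d_T(w(z),w(z'))\le\|z-z'\|/\sigma. \tag{9}$$

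**Stage 2.** At its start, each centering relation has a ball $B(0,\varrho)$ with $\varrho\le\Theta\sigma$, where $\Theta=(3r)^{68}$. Each later ball will have its centre in the preceding one and half its radius. So all balls lie in $B(0,2\Theta\sigma)$. By (2), $N_\sigma$ is $\zeta$-Lipschitz there, where
$$\zeta=2\Theta/\sqrt{1+4\Theta^2}.$$
Note that $1/(1-\zeta)$ is polynomial.

The type consists of the relations $y=N(z)=y_0+\alpha N_\sigma(z)$, $0\le\alpha\le1$, with such a ball $B(c_0,\varrho)$. Put
$$\alpha^-=\max\{0,\ \alpha-(1-\alpha\zeta)/96\},\qquad \varrho_{\min}=\delta(1-\zeta)\sigma/2 .$$
The height is $0$ if $\alpha=0$ or $\varrho\le\varrho_{\min}$. Otherwise it is the number of steps $\alpha\mapsto\alpha^-$ needed to reach $0$, plus the number of halvings of $\varrho$ needed to reach $\varrho\le\varrho_{\min}$.

**Lemma 6** *This type is reducible, with heights $O(\ell+\log(1/\delta))$. A relation of height $0$ can be replaced by a flat one without changing the solution.*

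*Proof* A step $\alpha\mapsto\alpha^-$ either reaches $0$ or multiplies $1-\alpha\zeta$ by $1+\zeta/96$. Together with $\varrho\le\Theta\sigma$, this bounds the heights.

Put $\alpha_t=t\alpha+(1-t)\alpha^-$ and
$$N^t(z)=N(c_0)+\alpha_t\big(N_\sigma(z)-N_\sigma(c_0)\big).$$
Since $\alpha\mapsto\alpha^-$ is nondecreasing, (R1) holds.

Let $z,z'$ be inputs in the ball as in (R2). Then
$$\|z-z'\|<\|N^t(z)-N(z')\|\le(1-\alpha\zeta)\varrho/96+\alpha\zeta\|z-z'\|.$$
So (R2) holds for $D(a,b)=96\|\Pi z_a-\Pi z_b\|/\varrho$.

For (R3), insert a limiter with centre $\Pi z_c$ and radius $\varrho/2$. The condition $D\le8$ gives distance at most $\varrho/12$ from the centre, so Lemma 2 applies.

At height $0$, put $A=N'(c_0)$, so that $\|A\|\le\zeta$. By (2), $N-A$ is $\delta(1-\zeta)$-Lipschitz on the ball. Hence $y=Az+(N-A)(\Pi z)$ is a flat relation. It agrees with the given relation on the ball, which contains the input of the solution. ∎

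We make these replacements at the end of Stage 2. All relations other than the limiters are then flat.

**Stage 3.** The next lemma serves both Stages 3 and 5. Consider maps
$$F_I(x)=F(x,[\vartheta(x)]_I),$$
where $\vartheta$ is a scalar function. Assume that $F_I$ is continuous and monotone for every closed subinterval $I$ of a given compact interval. Give $\Gamma_I=\{s=-F_I(x)\}$ the least height $h\ge0$ with $(15/16)^h|I|\le\omega$.

**Lemma 7** *The relations $\Gamma_I$ form a reducible type. Their localizations are replacements.*

*Proof* Let $I=[\theta_1,\theta_2]$. Move both endpoints inwards by $(1-t)|I|/32$ to obtain $I_t=[\theta_1',\theta_2']$. Then $\Gamma^t=\Gamma_{I_t}$ satisfies (R1). Put
$$D(a,b)=32\,\big|[\vartheta(x_a)]_I-[\vartheta(x_b)]_I\big|\,/\,|I|.$$

Let $a\in\Gamma_{I_t}$, $b\in\Gamma_I$ and $g(a-b)>0$. Then $a\notin\Gamma_I$, so $\vartheta(x_a)\notin I_t$. By symmetry assume $\vartheta(x_a)>\theta_2'$. If $\vartheta(x_b)\le\theta_2'$, both points lie on $\Gamma_{[\theta_1,\theta_2']}$, which contradicts $g(a-b)>0$. So both values in the definition of $D$ lie in $[\theta_2',\theta_2]$. This gives (R2).

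For (R3), replace $I$ by the set of its points within $|I|/4$ of $[\vartheta(x_c)]_I$. The new relation contains every $b\in\Gamma_I$ with $D(b,c)\le8$, and its interval has length at most $|I|/2$. ∎

In Stage 3 we apply Lemma 7 to the limiters (4). The heights are $O(\log(p/\omega))$.

**Stage 4.** Each limiter has become $\mathcal R(\varrho,[\theta,\theta+\lambda])$ with $\lambda\le\omega$. Scaling by $G=\exp(\theta/2)\mathrm{Id}$ turns it into $\mathcal R(\varrho',[0,\lambda])$, where $\varrho'=\varrho\exp(\theta/2+\theta/p)$.

We describe Stages 4 and 5 for $\varrho'=1$. In general one uses $\varrho'F(x/\varrho')$ and $D(a/\varrho',b/\varrho')$, which affects neither monotonicity nor flatness. The relation is now $s=-F(x)$, where
$$F(x)=x+\psi(\|x\|)x,\qquad \psi(t)=[t^p]_{[1,\exp\lambda]}-1\in[0,2\omega]. \tag{10}$$

A *ridge relation* is one of the form $s=-F(x)$ with
$$F(x)=x+\phi(\tau(x))u+f_2(x),\qquad \tau(x)=\langle u,x\rangle+f_1(x). \tag{11}$$
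Here $\|u\|=1$, the function $\phi$ is nondecreasing and $2p$-Lipschitz, $f_1$ is $384\omega$-Lipschitz, and $f_2$ is $200p\omega$-Lipschitz. For any $x,x'$ there is a difference quotient $\alpha\in[0,2p]$ of $\phi$ such that
$$\|F(x)-F(x')-(\mathrm{Id}+\alpha uu^T)(x-x')\|\le968p\omega\|x-x'\|. \tag{12}$$
In particular, $F$ is monotone.

In Stage 4 the relations (10) with $\lambda>0$ have height $1$. Ridge relations and the flat relations $s=-\alpha x$, $\alpha\ge1$, have height $0$.

**Lemma 8** *This type is reducible, and its localizations are replacements.*

*Proof* Define $F^t$ by using $t\lambda$ in place of $\lambda$. This gives (R1).

Let $a\in\Gamma^t$ and $b\in\Gamma$ have first entries $x$ and $x'$, and let $g(a-b)>0$. Since $F-\mathrm{Id}$ is monotone,
$$\|x-x'\|^2\le\langle x-x',F(x)-F(x')\rangle<\langle x-x',F(x)-F^t(x)\rangle .$$
Hence $\|x-x'\|\le2\omega\|x\|$. Let $\Pi$ be the projection onto $B(0,3)$, and put
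$$D(a,b)=\|\Pi x-\Pi x'\|/(12\omega).$$
If $\|x\|\le6$, then $D(a,b)\le1$ directly. Otherwise all points of the segment $[x,x']$ have norm at least $\|x\|/2$. There $\Pi$ is $6/\|x\|$-Lipschitz, and again $D(a,b)\le1$. This proves (R2).

For (R3), let $c$ denote the first entry of the centre. We must retain all $x$ with $\|\Pi x-\Pi c\|\le96\omega$, and $96\omega\le1/4$. If $\|c\|\le1/2$, use $s=-x$. If $\|c\|\ge2$, use $s=-\exp(\lambda)x$.

In the remaining case these $x$ lie in $B=B(c,96\omega)$. Put
$$\psi_0(t)=p\big([t]_{[1,\exp(\lambda/p)]}-1\big).$$
Then $\psi-\psi_0$ is $2p\omega$-Lipschitz and $\psi$ is $2p$-Lipschitz. On $B$, the map (10) has the form (11) with $u=c/\|c\|$, $\phi=\|c\|\psi_0$ and
$$f_1(x)=\|x\|-\langle u,x\rangle,\qquad f_2(x)=(\psi-\psi_0)(\|x\|)\,c+\psi(\|x\|)(x-c).$$
On $B$ we have $\|\nabla f_1\|\le2\|x-c\|/\|c\|\le384\omega$. The Lipschitz constant of $f_2$ there is at most $(4p+192p+2)\omega\le200p\omega$. Composing $f_1$ and $f_2$ with the projection onto $B$ gives the required ridge relation. ∎

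**Stage 5.** In each ridge relation, $\phi$ is piecewise linear, and has nonzero slope on at most one interval, which is contained in $[1,2]$. For $0<\varsigma\le1$, replace it by
$$\tilde\phi(t)=\frac1\varsigma\int_t^{t+\varsigma}\phi .$$
This changes $F$ by at most $2p\varsigma$. Using Lemma 1, we choose $\varsigma$ so that the solution moves by at most $\xi/2$, and continue with accuracy $\xi/2$.

**Lemma 9** *The smoothed ridge relations belong to a reducible type with heights $O(\log(p/\omega))$, in which every relation of height $0$ is flat.*

*Proof* The derivative $\tilde\phi'$ is piecewise linear and $2p/\varsigma$-Lipschitz. Its total variation is at most $4p$. Let $T(t)$ be its variation on $(-\infty,t]$.

For $\theta$ in the range of $T$, the function $\tilde\phi$ has the same tangent line $\phi_\theta$ at all points of $T^{-1}(\theta)$. Put
$$F(x,\theta)=x+\phi_\theta(\tau(x))u+f_2(x),\qquad\vartheta=T\circ\tau.$$
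Then $F_I$ has the form (11), with $\tilde\phi$ continued by its tangents outside $T^{-1}(I)$. So Lemma 7 applies, starting with $I$ equal to the range of $T$.

The slopes of the continued function differ by at most $|I|$. Suppose $|I|\le\omega$ and fix one slope $\alpha_0$. By (12), $F_I-(\mathrm{Id}+\alpha_0uu^T)$ has Lipschitz constant at most $(968p+1)\omega\le\delta$. ∎

It remains to solve a flat network.

**Lemma 10** *Let all $n$ relations be flat, with $\delta\le1/(4n^3)$. The iterates of (6) satisfy*
$$\|a^j-a^*\|\le\frac{3n}{\eta}\Big(\frac{10j}{\eta}\Big)^n2^{-j}\,\|U(a^0-a^*)\|\qquad(j\ge1).$$

*Proof* In both flat forms, $g\le0$ on $\ker U_i$, and the distance from $d_i$ to $\ker U_i$ is at most $\|U_id_i\|$. By Lemma 1,
$$\|d\|\le\tfrac3\eta\|Ud\|\qquad(d\in\mathcal L). \tag{13}$$
Define the block operator $T$ by $T(Ud)=Vd$ for $d\in\mathcal L$. Let $M$ be the $n\times n$ matrix with entries $M_{il}=\|T_{il}\|$. These are at most $5/\eta$, because $\|V\|\le\sqrt2$. By (3) and (5),
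$$\text{every }u\ne0\text{ has a component with }\|(Tu)_i\|<\|u_i\|. \tag{14}$$

We claim that the spectral radius $\lambda$ of $M$ is less than $2n^3$. Assume $\lambda>0$, and take a nonzero $b\ge0$ with $Mb=\lambda b$. For each $i$ with $b_i>0$, choose $l$ with $M_{il}b_l\ge\lambda b_i/n$. Then choose $u^i$, supported on component $l$, such that
$$\|u^i\|=b_l,\qquad \|(Tu^i)_i\|\ge\lambda b_i/n.$$
Put $u=\sum_i t_iu^i$, where the $t_i$ are independent and uniform on $[-1,1]$. Always $\|u_l\|\le nb_l$ for every $l$.

With the other coefficients fixed, the values of $t_i$ for which $\|(Tu)_i\|<\lambda b_i/(2n^2)$ lie in an interval of length at most $1/n$. This event therefore has probability at most $1/(2n)$. Hence some $u\ne0$ satisfies
$$\|(Tu)_i\|\ge\frac{\lambda b_i}{2n^2}\ge\frac{\lambda}{2n^3}\|u_i\|\qquad\text{for all }i.$$
The claim now follows from (14).

By (6), the vectors $\varepsilon^j=(\|U_i(a_i^j-a_i^*)\|)_i$ satisfy $\varepsilon^{j+1}\le\delta M\varepsilon^j$ entrywise. In a Schur form of $\delta M$, the diagonal part has norm at most $1/2$. The strictly triangular part has norm at most $\|\delta M\|_F\le5/\eta$. Products containing $n$ strictly triangular factors vanish, so
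$$\|(\delta M)^j\|\le\sum_{i<n}\binom ji(5/\eta)^i2^{i-j}\le n(10j/\eta)^n2^{-j}.$$
Together with (13), this proves the lemma. ∎

### 5.3 The predictor step

We now estimate the probability of a restart and the cost of one stage.

**Lemma 11** *Consider a reducible type with heights at most $H$. Suppose that at most $n$ relations are active initially, that $n$ is polynomial, and that $\Lambda$ is moderate. If the next stage is correct, then Algorithm 4.1 terminates with probability one and returns a point within $\xi$ of the solution. The expected number of networks passed to the next stage is*
$$\exp\big(O(H\sqrt{n\ell}+H\ell)\big).$$

*Proof* Let $\Phi$ be the sum of the heights. We use induction on $\Phi$. The number $\bar n$ of active relations never increases in a recursive call.

Suppose $0<\bar n<64\ell$. Both calls have total height at most $\Phi-1$. By Lemma 3, $D_i(c_i,a_i^*)\le3/2$, so (R3) shows that the answer is correct. At most $2^\Phi\le2^{64\ell H}$ networks reach the next stage.

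Suppose $\bar n\ge64\ell$. Then $k\le\bar n/8$. The predictor call has total height at most $\Phi-k$ by (R1). The same holds for every call made by Test, by (R1), (R3) and $|J|\ge k$. Lemma 4 shows that any returned answer is correct.

The network $\mathcal S_j(1)$ depends only on $i_1,\dots,i_{j-1}$. Given these indices, $i_j$ is uniform among at least $\bar n/2$ others. By Lemma 3 it is bad with probability at most $4k/\bar n\le1/2$. By Lemma 4, an attempt therefore avoids a restart with probability at least
$$(1-4k/\bar n)^k\ge\exp(-8k^2/\bar n)\ge\nu^{-8}.$$
This holds whatever points the recursive calls return. An attempt makes $O(k\bar n\log\Lambda)$ calls, so the expected number of direct recursive calls is $\exp(O(\ell))$.

Since $\bar n\ge\Phi/H$, we have $k\ge\frac12\sqrt{\ell\Phi/H}$, and thus
$$\sqrt\Phi-\sqrt{\Phi-k}\ge\frac{k}{2\sqrt\Phi}\ge\frac14\sqrt{\ell/H}.$$
Initially $\Phi\le nH$. So a branch of the recursion has at most $4H\sqrt{n/\ell}$ levels with $\bar n\ge64\ell$. The bound for each level holds conditionally on the past. Multiplying these bounds and the factor $2^{64\ell H}$ gives the result. ∎

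### 5.4 Complexity bound

We first show that an approximate solution of (7) gives the next iterate.

**Lemma 12** *The data (7) form a network with margin $\beta/(3(1+4\kappa)m)$. Its solution satisfies $\|z^*\|\le\rho$. If $(z,y)\in\mathcal A$ is within $1/(64\rho)$ of this solution, then step 4 of Algorithm 4.2 produces a point of $\mathcal N(\mu/4)$.*

*Proof* Let $d\in\mathcal L$ have input $z$ and output $y$. Apply (1) to $(z,(1-\beta)y)\in\mathcal L_0$. Since $1-(1-\beta)^2\ge\beta$,
$$\beta\|y\|^2\le\sum_ig(d_i)+4\kappa\sum_ig(d_i)^+. \tag{15}$$
With $M=\max_ig(d_i)^+$, this gives
$$\|y\|^2\le(1+4\kappa)mM/\beta,\qquad \|z\|^2\le\|y\|^2+4\kappa mM.$$
The margin follows. In particular $y=0$ implies $d=0$, so $\dim\mathcal L\le\dim\mathcal V$. The reverse inequality holds because $\mathcal L_0$ is the kernel of a map from $\mathcal V^2$ to $\mathcal V$.

Now take $d=(x^*-v,s^*-v)$. Since $\frac12e\preceq v\preceq2e$ and $y^*\succ0$,
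$$g(d_i)=r_i/4+\|v^{(i)}\|^2-2\langle v^{(i)},y^*_i\rangle\le5r_i-\operatorname{tr}y_i^*.$$
By (15), $\operatorname{tr}y^*\le\rho$. Hence $\|z^*\|\le\|y^*\|\le\rho$. The eigenvalues of $x^*$ and $s^*$ are at most $2\rho$. As $s^*=(x^*)^{-1}/4$, they are also at least $1/(8\rho)$.

For the new scaled point, both $\|x-x^*\|$ and $\|s-s^*\|$ are at most
$$\frac2{64\rho}+\beta\|y-v\|\le\frac1{32\rho}+2\beta\rho=\frac1{16\rho}.$$
Therefore $\frac12x^*\preceq x\preceq2x^*$ and $\frac12s^*\preceq s\preceq2s^*$. Inversion reverses the order, so $\frac1{16}x^{-1}\preceq s\preceq x^{-1}$. The linear equation holds exactly by (7). ∎

By Lemmas 2 and 12, the limiters inserted in step 2 retain the solution. Next we fix the parameters and control the accuracies.

**Lemma 13** *One can choose polynomial $1/\delta$ and $p$ so that the following statements hold.*

(i) *Every network has $n=O(m\ell)$ relations, with $\delta\le1/(4n^3)$ and $\sum\dim E_i=O(\ell\dim\mathcal V)$. All heights are $O(\ell)$.*

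(ii) *The hypothesis of Lemma 2 holds at every insertion.*

(iii) *Every stage satisfies (R4) with a moderate $\Lambda$, and every requested accuracy has a moderate reciprocal.*

(iv) *Each flat network is solved with polynomially many systems (6).*

*Proof* Put $\delta=\nu^{-C_0}$ with $C_0\ge1$. Initially $\chi=\log(12\rho)=O(\nu)$. So the heights in Stages 1 and 2 are $O(C_0\ell)$.

Along a branch of the recursion, every limiter of a factor except its first is accompanied by a decrease of the height of that factor. Later stages insert no limiters. Thus each factor receives $O(C_0\ell)$ limiters, and $n\le n_{\max}=O(C_0m\ell)$. Since $m,\ell\le\nu$, a sufficiently large absolute $C_0$ gives $\delta\le1/(4n_{\max}^3)$.

The initial margin is $\exp(-O(\nu))$. In Stage 1 we always have $1/2\le\sigma\le\varrho\le6\rho$, so its scalings satisfy
$$\|G^{\pm1}\|\le1+2\varrho/\sigma=\exp(O(\nu)).$$
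As long as Lemma 2 applies, all margins in Stages 1 and 2 are therefore at least $\exp(-O(n_{\max}\nu))$. This bound does not depend on $p$. Take $p$ to be a large multiple of $n_{\max}\nu$. Then (ii) follows by induction along each branch. The heights in Stages 3 and 5 are $O(\log(p/\omega))=O(\ell)$, which completes (i).

Each scaling before Stage 4 loses at most a factor $\exp(p)$ in the margin. So $1/\eta$ and the Lipschitz constants of the back maps are moderate throughout.

All radii, their reciprocals and the norms of the limiter centres are moderate. Every relation has moderate defect at the origin, and its defect has a polynomial Lipschitz constant. By carrying $(v,v)$ through the operations, with $u=0$ at each insertion, we know a point of moderate norm in every affine space. Lemma 1 now shows that all solutions have moderate norm.

The pseudometrics of Stages 1–4 have moderate Lipschitz constants. For Stage 1 this is (9), and for Stages 2 and 4 it is immediate. In Stage 3 we have $|I|>\omega$, and $[\vartheta]_I$ is $3p/\varrho$-Lipschitz.

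By the explicit formulas, changing a deformation parameter from $t$ to $t'$ changes the defect at $a$ by at most a moderate multiple of $(1+\|a\|)|t-t'|$. In Stage 5 this uses
$$|\phi_\theta(\tau)-\phi_{\theta'}(\tau)|\le(|\tau|+2)|\theta-\theta'|,$$
which holds because $\tilde\phi''$ is supported in $[0,2]$. By Lemma 1, the solutions have moderate Lipschitz constants in $t$. This proves (R4) for Stages 1–4.

The recursion has depth $O(m\ell^2)$, and each level divides the accuracy by $2\Lambda^4$. Hence $1/\xi$ is moderate on entry to Stage 5, and $1/\varsigma$ can be chosen moderate. The pseudometrics of Stage 5 then have moderate Lipschitz constants. This gives (R4) for that stage, with its own $\Lambda$. The same depth bound completes (iii).

Finally, (iv) follows from Lemma 10, started at the known point of moderate norm. ∎

We can now state the main result.

**Theorem 1** *Let $(Q,R)$ have the $P_*(\kappa)$ property on a product of $m$ symmetric cones of total rank $r$. Let $\kappa$, a point $(x^0,s^0)\in\mathcal N(\mu^0)$ and $0<\epsilon\le r\mu^0$ be given. Then Algorithm 4.2 is well defined and terminates with probability one. Its output satisfies*
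$$Qx+Rs=q,\qquad x,s\succ0,\qquad\langle x,s\rangle\le\epsilon.$$
*For an absolute constant $C$, the expected number of linear systems (6) is at most*
$$\exp\Big(C\sqrt m\,\log^2\big(2+r+\log(1+\kappa)\big)\Big)\,\log\frac{4r\mu^0}{\epsilon}.$$
*Each system has order $O(\ell\dim\mathcal V)$. The expected total number of operations obeys the same bound multiplied by a polynomial in $\nu$ and $\dim\mathcal V$.*

*Proof* By Lemmas 5–9 and 13, Lemma 11 applies to all five stages with $H=O(\ell)$ and $n=O(m\ell)$. Each stage multiplies the expected number of networks by at most
$$\exp\big(O(\ell\sqrt{m\ell\cdot\ell}+\ell^2)\big)=\exp\big(O(\sqrt m\,\ell^2)\big).$$
Each resulting flat network needs polynomially many systems. So one main iteration uses $\exp(O(\sqrt m\,\ell^2))$ systems in expectation.

By Lemma 12, the iterates remain in $\mathcal N(\mu)$. The algorithm stops after $\lceil\log_4(4r\mu^0/\epsilon)\rceil$ main iterations, with $\langle x,s\rangle\le4r\mu\le\epsilon$.

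The recursion has polynomial depth, and every call leads to at least one flat network. Building a subproblem and evaluating its defects and pseudometrics takes a number of operations polynomial in $\nu$ and $\dim\mathcal V$. This gives the last statement. ∎

The following form of the bound allows a direct comparison with bounds containing a power of $\kappa$.

**Corollary 1** *For every $\theta>0$ there is a constant $C_\theta$ such that, under the assumptions of Theorem 1, the expected number of linear systems is at most*
$$(1+\kappa)^\theta\exp\big(C_\theta\sqrt m\log^2(r+2)\big)\log\frac{4r\mu^0}{\epsilon}.$$

*Proof* Put $K=\log(1+\kappa)$. Choose $K_\theta$ so that $CK^{1/4}\log^2(2K)\le\theta K$ for all $K\ge K_\theta$. If $K\ge\max\{K_\theta,(r+2)^2\}$, then $\sqrt m\le K^{1/4}$ and $\nu\le2K$, so $C\sqrt m\,\ell^2\le\theta K$. Otherwise $\ell=O_\theta(\log(r+2))$. ∎

## 6 Concluding remarks

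We have given a complexity bound for the Cartesian $P_*(\kappa)$-SCHLCP that is subexponential in the number of cones and subpolynomial in the handicap. Apart from the $P_*(\kappa)$ property, it requires only the value of $\kappa$ and a starting point in $\mathcal N(\mu^0)$. Whenever $r$ and $\log(1+\kappa)$ are polynomial in $m$, a constant-factor reduction of $\mu$ takes $\exp(O(\sqrt m\log^2(m+1)))$ linear systems in expectation.

The result is theoretical. The constants are large, and only the main iterates are guaranteed to be strictly feasible. For small $\kappa$ the algorithm of [3] is faster. From a starting point admissible there, running both methods in parallel gives the smaller of the two bounds, up to a constant factor. We leave open whether the randomization can be removed, and whether $\log^2\nu$ can be replaced by $\log\nu$.

## Appendix

Let $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. Every element has a spectral decomposition $x=\sum_j\lambda_jc_j$ in a Jordan frame, with $\operatorname{tr}x=\sum\lambda_j$ and $\|x\|^2=\sum\lambda_j^2$. We use the following standard facts [6, 14].

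**Proposition 1**

(i) *For $w,x\succ0$, the operator $P(w)$ is symmetric positive definite and maps the cone onto itself. Moreover, $P(w)^t=P(w^t)$, $\|P(w)\|=\lambda_{\max}(w)^2$ and $(P(w)x)^{-1}=P(w)^{-1}x^{-1}$.*

(ii) *A Jordan frame determines an orthogonal decomposition into Peirce spaces $\mathcal V_{jl}$. For $x=\sum\lambda_jc_j$, the operator $L(x)$ acts on $\mathcal V_{jl}$ as multiplication by $(\lambda_j+\lambda_l)/2$. In particular, $\|x\circ y\|\le\|x\|\|y\|$.*

(iii) *If $0\prec x\preceq y$, then $y^{-1}\preceq x^{-1}$.*

(iv) *For $w,w'\succ0$, the Thompson metric satisfies*
$$d_T(w,w'):=\min\{t\ge0:\ \exp(-t)w\preceq w'\preceq\exp(t)w\}=\max_j\big|\log\lambda_j(P(w)^{-1/2}w')\big|.$$

(v) *For $x,s\succ0$ there is a unique $w\succ0$, the NT scaling point, with $P(w)^{-1/2}x=P(w)^{1/2}s$.*
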